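# Stable Function Approximation Is Optimal in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Value iteration converges when it is combined with a function approximator that does not exaggerate differences between its targets. The familiar approximators of this kind are crude, so stability has seemed to come at a cost in accuracy. We prove that it is nearly free. Take any algorithm which estimates a value function from a fixed sample of states, with no assumptions on the dynamics. Then there is an approximator for which value iteration always converges, and which matches that algorithm's error on every value function, at the price of a factor of two in the horizon. We also prove a version for noisy data.

We use this result to find the sample complexity of dynamic programming when all we know is that the value function has $s$ derivatives in $d$ variables. With horizon $H$ and exact backups, accuracy $\epsilon$ takes $\Theta(H^{d/\min(s,2)}\epsilon^{-d/s})$ states. In addition, we show that choosing the states adaptively saves at most a factor of $\sqrt H$ when $\epsilon$ is small, and that the smoothness which justifies sparse grids in interpolation does not justify them in dynamic programming.

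**Keywords:** dynamic programming, value iteration, function approximation, minimax estimation, sample complexity

## 1 Introduction and background

Approximate value iteration backs up a value function at a sample of states, fits a function to the results, and repeats. With linear regression or a neural net as the fitter, it can diverge [BM95]. Gordon [Gor95] traced this failure to exaggeration: the fitted functions can differ by more than their targets do. He proved convergence for fitters which are nonexpansions in max norm, and gave error bounds for the *averagers*, whose outputs are fixed weighted averages of targets and constants. Tsitsiklis and Van Roy [TV96] obtained related results, and allowed a slight exaggeration which the discount can absorb. Work on anchor and core states continues this line [ZLKB19, SS20].

These guarantees ask nothing of the dynamics, but averagers have two weaknesses. Like other positive linear operators, they gain nothing from smoothness beyond two derivatives [Kor60]. And, as Gordon observed in closing, they cannot use the targets to decide where to spend their effort. So it is natural to ask how much accuracy we give up by insisting on a stable fitter.

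Most later theory reaches richer approximators by restricting the dynamics. It assumes that the backup operator nearly preserves the function class [MS08], or that every transition distribution is dominated by the distribution of the data [XJ21]. The known optimal rates for continuous problems likewise assume smooth transitions or a smoothing backup operator [CT89, CT91, MMPR24]. Without such assumptions, there are hard examples for particular linear features [AJX20, Zan21, WAS21]. For linear policy evaluation, iterated least squares is known to need stronger conditions than a direct solver [PKBK23].

We will show that, when nothing is assumed about the dynamics, value iteration with a well-chosen stable fitter does as well as any algorithm, up to a factor of two in the horizon (section 3). The fitter picks its weights by looking at the targets. It therefore has the flexibility that Gordon wanted, and section 4.2 shows that this flexibility can be essential.

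We will then determine the sample complexity for smooth value functions, including its dependence on the horizon (section 4). The exponent of $\epsilon$ is that of ordinary regression. For $s>2$, we know of this rate only under smoothness assumptions on the process itself [MMPR24]. Finally, we will bound what can be gained by choosing the sample adaptively (section 5).

Our construction borrows from statistics. Obtaining affine estimators from a modulus of continuity follows Donoho [Don94]. Combining them pairwise over a union of convex sets follows Cai and Low [CL04] and Juditsky and Nemirovski [JN20]. Comparing two functions only where they differ greatly appears in [ACK24]. The new ingredient is a modulus which controls both the exaggeration of the fitter and the error of every competing algorithm.

## 2 Definitions and basic theorems

The state space $S$ is finite in section 3 and is the torus $[0,1)^d$ afterwards. An unmarked norm is the max norm. For a distribution $P$ on $S$, we write $Pf$ for the expectation of $f$.

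DEFINITION: A *menu* is a finite list of options $(r,P)$, each consisting of a reward and a distribution for the next state. A *decision process* with discount $\gamma<1$ assigns a random menu to each state $x$. Its backup operator is

$$(TV)(x)=E\Big[\max_{(r,P)}\ (r+\gamma PV)\Big].$$

We assume that $T$ preserves bounded measurable functions. Its unique fixed point is the *value function* $V^*$. The *horizon* is $H=1/(1-\gamma)$.

In an ordinary Markov decision process (MDP), the menus are not random. In a *Markov process*, each menu has one option. Q-learning also fits the definition: take $S$ to be the set of state-action pairs, and let the menu list the pairs available at the observed next state.

DEFINITION: A *sample* is a list $X=(x_1,\ldots,x_n)$ of states, possibly with repeats. Write $f_X=(f(x_1),\ldots,f(x_n))$. The *data* are one independent menu from each $x_i$. They define an empirical backup $\hat TV\in\mathbb R^n$, whose $i$-th entry is the largest value of $r+\gamma PV$ on the $i$-th menu. The *noise* is $\xi=\hat TV^*-V^*_X$. The process has *noise level* $\sigma$ if $Ee^{\theta\xi_i}\le e^{\theta^2\sigma^2/2}$ for every real $\theta$, wherever $x_i$ lies.

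An ordinary MDP has noise level zero; this is the setting of [Gor95]. For any data,

$$\|\hat TV-\hat TW\|\le\gamma\|V-W\|.$$

An *algorithm* is any rule, possibly randomized, which turns the data into a function $\hat V$. It has *accuracy* $R$ on a process if $\|\hat V-V^*\|\le R$ with probability at least $2/3$.

DEFINITION: A *fitter* is a map $M$ from $\mathbb R^n$ to functions on $S$. Its *exaggeration* is its Lipschitz constant $\Lambda$ in max norm. It is *stable* at discount $\gamma$ if $\gamma\Lambda<1$. *Approximate value iteration* is the iteration $V\leftarrow M(\hat TV)$.

**Theorem 2.1 ([Gor95, TV96])** *If $M$ is stable, then $M\circ\hat T$ is a contraction with factor $\gamma\Lambda$. So approximate value iteration converges to a unique limit, for any data and any initial guess.*

DEFINITION: A *max-min fitter* has the form

$$M(y)(z)=\max_{j\le N}\ \min_{k\le N}\ (a_{zjk}\cdot y+c_{zjk}).$$

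Its exaggeration is at most the largest $\|a_{zjk}\|_1$. When $N=1$ the fitter is *affine*. An averager is an affine fitter whose weights are nonnegative and sum to at most one.

DEFINITION: For $0<\lambda<1$, the *visibility* of a function $h$ is

$$E_\lambda(h)=\Big(\sum_{i=1}^n\big(|h(x_i)|-\lambda\|h\|\big)_+^2\Big)^{1/2}.$$

Visibility counts only the samples at which $|h|$ is near its peak. A function may be large at every sample and still be invisible.

We will use Sion's minimax theorem [Sio58], in this form: for a continuous convex-concave function on a product of compact convex sets, the minimum and maximum may be exchanged. We also need three standard facts about the Kullback–Leibler divergence [Tsy09].

- If two disjoint events have probability at least $2/3$ under two laws respectively, then the laws have total variation distance at least $1/3$ and divergence at least $2/9$.
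- Shifting the mean of a Gaussian with variance $\sigma^2$ by $b$ gives divergence $b^2/2\sigma^2$. Over a sequence of observations, these divergences add in expectation.
- If a test identifies each of $K$ laws with probability at least $2/3$, then one of them has divergence at least $\frac23\ln K-\ln2$ from any given reference law (Fano's inequality).

## 3 Main results: a fixed sample

We will show that visibility is necessary for any algorithm, and sufficient for a stable fitter. The first lemma gives necessity: the dynamics can hide all of a function except its peak.

**Lemma 3.1 (Twins)** *Suppose that $h=f-g$ is nonnegative and attains its maximum and minimum. For any discount $\gamma>0$, there are two Markov processes with the same transitions and with value functions $f$ and $g$, whose rewards differ by $(h-\gamma\|h\|)_+$.*

PROOF: The number $\min(h(x),\gamma\|h\|)$ lies between $\gamma\min h$ and $\gamma\max h$. So it equals $\gamma P_xh$ for some distribution $P_x$ supported on a maximizer and a minimizer of $h$. Use the transitions $P_x$, with rewards $f(x)-\gamma P_xf$ in one process and $g(x)-\gamma P_xg$ in the other. □

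The second lemma builds the fitter. It allows two kinds of error in the targets: noise $\xi$, and an arbitrary error $b$ left over from earlier iterations.

**Lemma 3.2 (Fitter)** *Let $F_1,\ldots,F_N$ be compact convex sets of functions on $S$. Let $R_1,\ldots,R_N$ and $\tau$ be nonnegative. Suppose that*

$$f\in F_j,\quad g\in F_k,\quad \|f-g\|>R_j+R_k\quad\Longrightarrow\quad E_\lambda(f-g)>\tau. \tag{1}$$

*Then there is a max-min fitter $M$, with every $\|a_{zjk}\|_1\le1/\lambda$, which has the following property. Suppose that a state $z$ and a vector $\xi$ satisfy*

$$|a_{zjk}\cdot\xi|\le\tfrac\tau2\|a_{zjk}\|_2\quad\text{for all }j,k. \tag{2}$$

*Then for every $j$, every $f\in F_j$, and every $b\in\mathbb R^n$,*

$$|M(f_X+b+\xi)(z)-f(z)|\le\max(R_j,\ \|b\|/\lambda). \tag{3}$$

PROOF: Fix $z,j,k$, and write $R=R_j+R_k$. For $\|a\|_1\le1/\lambda$ and $h\in F_j-F_k$, define

$$\Phi(a,h)=h(z)-a\cdot h_X+\lambda R\|a\|_1+\tau\|a\|_2 .$$

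We claim that every $h$ has an $a$ with $\Phi(a,h)\le R$. If $\|h\|\le R$, take $a=0$. Otherwise let $v_i=(|h(x_i)|-\lambda\|h\|)_+$, so that $\|v\|_2>\tau$ by (1). Take

$$a_i=\frac{v_i\,\mathrm{sign}\,h(x_i)}{\lambda\|v\|_1}.$$

Then $\|a\|_1=1/\lambda$, and

$$a\cdot h_X=\|h\|+\frac{\|v\|_2^2}{\lambda\|v\|_1}\ \ge\ h(z)+\tau\|a\|_2 .$$

This proves the claim.

The function $\Phi$ is convex in $a$ and affine in $h$. By the minimax theorem, a single $a=a_{zjk}$ has $\Phi(a,h)\le R$ for all $h$. Put

$$u_j=R_j-\lambda R_j\|a\|_1-\tfrac\tau2\|a\|_2,$$

and define $u_k$ in the same way. The inequality $\Phi\le R$ says that

$$f(z)-a\cdot f_X-u_j\ \le\ g(z)-a\cdot g_X+u_k\qquad(f\in F_j,\ g\in F_k).$$

Choose $c_{zjk}$ between the maximum of the left side and the minimum of the right side. Write $L_{jk}(y)=a\cdot y+c_{zjk}$. For $f\in F_j$, condition (2) gives

$$\begin{aligned}
L_{jk}(f_X+b+\xi)&\ge f(z)-u_j-\|a\|_1\|b\|-\tfrac\tau2\|a\|_2\\
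&=f(z)-R_j-\|a\|_1(\|b\|-\lambda R_j)\\
&\ge f(z)-\max(R_j,\|b\|/\lambda).
\end{aligned}$$

In the same way, for $g\in F_k$,

$$L_{jk}(g_X+b+\xi)\le g(z)+\max(R_k,\|b\|/\lambda).$$

Finally, for any $j$ and $y$,

$$\min_kL_{jk}(y)\le M(y)(z)\le\max_iL_{ij}(y).$$

Applying the two bounds to the two sides gives (3). □

The right side of (3) is a maximum, where one might expect a sum. This is why the errors of successive iterations will not accumulate.

**Theorem 3.1 (Optimality)** *Let $S$ be finite, let $X$ be a sample, and let $F_1,\ldots,F_N$ be compact convex sets of functions. Let $\frac12<\gamma'<1$, and put $\lambda=2\gamma'-1$. Suppose that, for each $j$, a given algorithm has accuracy $R_j$ on every Markov process with discount $\gamma'$ and noise level $\sigma$ whose value function is a member of $F_j$ plus a constant.*

*For $0<\delta<1$, repeat the sample $t=\lceil32\ln(2N^2|S|/\delta)\rceil$ times. Then there is a max-min fitter, affine if $N=1$, such that the following hold for every decision process with discount $\gamma<\lambda$ and noise level $\sigma$.*

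1. *Approximate value iteration converges at rate $\gamma/\lambda$ to a limit $\hat V$.*
2. *If $V^*$ is within $\zeta$ of $F_j$, then with probability at least $1-\delta$,*
$$\|\hat V-V^*\|\le\zeta+\max\Big(R_j,\ \frac{2\zeta}{\lambda-\gamma}\Big).$$

*If $\sigma=0$, we may take $t=1$, and the bound always holds.*

PROOF: We first show that the algorithm's existence implies (1) on the original sample, with $\tau=\sigma/2$. Let $f\in F_j$ and $g\in F_k$. Put $h=f-g$ and $\Delta=\|h\|$, and suppose that $\Delta>R_j+R_k$. By exchanging $f$ and $g$, we may assume that $\max h=\Delta$.

Let $c=\max(0,-\min h)$, so that $c\le\Delta$ and $h+c\ge0$. Apply the twins lemma to $f+c$ and $g$ at discount $\gamma'$. The rewards of the twins differ by

$$\big(h+c-\gamma'(\Delta+c)\big)_+=\big(h-\Delta+(1-\gamma')(\Delta+c)\big)_+\le(h-\lambda\Delta)_+ .$$

Add Gaussian noise of variance $\sigma^2$ to all rewards. The two value functions are $\Delta+c>R_j+R_k$ apart, so no output is accurate for both.

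If $\sigma=0$, the two sets of data must therefore differ, and so $E_\lambda(h)>0$. If $\sigma>0$, their divergence is at least $2/9$, and so $E_\lambda(h)\ge2\sigma/3$. In either case $E_\lambda(h)>\sigma/2$.

Repeating the sample multiplies visibility by $\sqrt t$. So (1) holds on the repeated sample with

$$\tau=\sigma\sqrt{8\ln(2N^2|S|/\delta)}.$$

Take $M$ from the fitter lemma. Its exaggeration is at most $1/\lambda$, which proves part 1.

Each inequality in (2) fails with probability at most $2e^{-\tau^2/8\sigma^2}$, and never fails if $\sigma=0$. So with probability at least $1-\delta$, (2) holds at every state. Let $f\in F_j$ be within $\zeta$ of $V^*$. Then $\hat T\hat V=f_X+b+\xi$, where

$$b=(\hat T\hat V-\hat TV^*)+(V^*-f)_X,\qquad\|b\|\le\gamma\|\hat V-f\|+2\zeta .$$

The vector $b$ depends on the noise, but (3) holds for all $b$ at once. Since $\hat V=M(\hat T\hat V)$,

$$\|\hat V-f\|\le\max\Big(R_j,\ \frac{\gamma\|\hat V-f\|+2\zeta}{\lambda}\Big).$$

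Solving this inequality and adding $\zeta$ gives part 2. □

With exact backups we need not name a function class at all.

**Corollary 3.1** *Let $X$, $\gamma'$ and $\lambda$ be as above, and take any algorithm. For each $f\in[0,1]^S$, let $R(f)\in[0,\infty]$ be an accuracy which it achieves on all noiseless Markov processes with discount $\gamma'$ whose value function is $f$ plus a constant.*

*Then for any $\gamma<\lambda$ and $\epsilon>0$, there is a stable fitter on the same sample whose limit satisfies*

$$\|\hat V-V^*\|\le R(V^*)+\epsilon$$

*on every MDP with discount $\gamma$ and $V^*\in[0,1]^S$.*

PROOF: Partition the functions with $R(f)<\infty$ into finitely many sets of diameter at most $\zeta$. From each set pick an $f_j$ for which $R(f_j)$ is within $\epsilon/2$ of the infimum over that set. Apply the theorem with $F_j=\{f_j\}$, $R_j=R(f_j)$, and $\zeta$ small. □

The competing algorithm only has to evaluate Markov processes. The fitter solves control problems with any number of actions.

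The horizon belonging to $\lambda$ is half the horizon belonging to $\gamma'$. This factor cannot be improved as $\gamma'\to1$. Take three states, let $h=(0,q,1)$ with $0<q<1$, and sample the first two. Consider value functions of the form $\alpha h+c$.

If two such functions solve the same sampled Bellman equations, their difference $\alpha h+c$ has $|\alpha|q\le\gamma'|\alpha|$. For $\gamma'<q$ this forces $\alpha=0$, and then $c=0$. So some algorithm is exact. But a fitter which is exact on $\pm(h-q/2)$ has exaggeration at least $(2-q)/q$. It is stable only for horizons below $(2-q)/(2(1-q))$, which is about half of $1/(1-q)$.

## 4 Smooth value functions

Let $S$ be the $d$-dimensional torus, and let $s>0$. Write $F_s$ for the unit Hölder ball. Its members have all derivatives of order at most $\lceil s\rceil-1$ bounded by 1, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 1. We assume only that $V^*\in F_s$. Rewards and transitions may be discontinuous.

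From now on $H\ge2$ and $p=\min(s,2)$. The constants $c$ and $C$, and those hidden by $\asymp$, depend only on $d$ and $s$. We take $\epsilon$ to be smaller than such a constant.

### 4.1 The sample complexity

**Theorem 4.1** *Let $n_0=H^{d/p}\epsilon^{-d/s}$. Consider decision processes with $V^*\in F_s$ and noise level $\sigma$.*

1. *On a regular grid of $n\ge Cn_0\big(1+\sigma^2H^2\epsilon^{-2}\ln(H/\epsilon)\big)$ states, there is an affine fitter for which approximate value iteration converges at rate $1-\frac1{2H}$ and has accuracy $\epsilon$.*
2. *If any algorithm has accuracy $\epsilon$ from any fixed sample, even on Markov processes alone, then $n\ge cn_0\big(1+\sigma^2H^2\epsilon^{-2}\ln(1/\epsilon)\big)$.*

The bounds agree up to constants if $\sigma=0$ or $\epsilon\le1/H$. Smoothness beyond two derivatives keeps improving the exponent of $\epsilon$, but leaves the exponent of $H$ unchanged. For comparison, when $s\ge2$ and $\sigma=0$, the bound of [Gor95] for multilinear interpolation needs $(H/\epsilon)^{d/2}$ states.

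PROOF OF PART 1: Let $h\in F_s-F_s$, and let $|h|$ attain its maximum $\Delta>0$ at $z$. We claim that

$$|h(x)|\ge\Delta\Big(1-C\big(|x-z|/\Delta^{1/s}\big)^p\Big). \tag{4}$$

For $s\le1$ this is the Hölder condition. For $1<s\le2$ it follows from $\nabla h(z)=0$.

For $s>2$, consider any ball of radius $w=\Delta^{1/s}$, extending $h$ periodically. The Taylor polynomial of $h$ at its center is bounded on the ball by $\Delta+Cw^s\le C\Delta$. All norms on polynomials of bounded degree are equivalent, so the second derivatives at the center are at most $C\Delta/w^2$. Together with $\nabla h(z)=0$, this gives (4).

Put $\lambda=1-\frac1{2H}$, so that $\gamma/\lambda\le\lambda$. If $\Delta>\epsilon$, then (4) gives $|h|\ge\Delta(1-\frac1{4H})$ within distance $c\epsilon^{1/s}H^{-1/p}$ of $z$. This ball contains at least $cn/n_0$ grid points. Therefore

$$E_\lambda(h)^2\ge c\,\frac n{n_0}\,\frac{\epsilon^2}{H^2}. \tag{5}$$

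Choose a finite set $Z$ of states so that each member of $F_s$ changes by at most $\frac{\epsilon}{2H}$ between any state and its nearest point of $Z$. We can arrange that $\ln|Z|\le C\ln(H/\epsilon)$. By (5) and the choice of $n$, the fitter lemma applies with

$$N=1,\qquad R_1=\epsilon/2,\qquad\tau=\sigma\sqrt{8\ln(6|Z|)}.$$

Use its fitted values on $Z$, and give every other state the value of its nearest point of $Z$. This does not increase the exaggeration.

With probability at least $2/3$, condition (2) holds throughout $Z$. The error $D=\|\hat V-V^*\|$ then satisfies

$$D\le\frac\epsilon{2H}+\max\Big(\frac\epsilon2,\ \Big(1-\frac1{2H}\Big)D\Big),$$

and so $D\le\epsilon$. □

The lower bounds here and in section 5 use the following bumps. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ which is 1 for $|x|\le\frac14$ and 0 for $|x|\ge\frac38$. For $|z|\le\frac18$, let

$$\varphi_z(x)=\chi(x)\,(1-|x-z|^p).$$

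Given a small height $\Delta$, cut the torus into $m\asymp\Delta^{-d/s}$ equal cubes, called *cells*. Within a cell, use coordinates in which it is the unit cube centered at 0. A *bump* is a copy of $\Delta\varphi_z$ in one cell. If the constant in $m$ is small, any sum of bumps in distinct cells belongs to $F_s$. All bumps vanish at a fixed cell corner $x_0$.

Let $\rho_0=(2/H)^{1/p}$. In each cell choose $J\asymp H^{d/p}$ *sites* $z$, with $|z|\le\frac18$, which are at least $2\rho_0$ apart. The *cap* of a site is the part of its cell at distance less than $\rho_0$ from it. The caps are disjoint, and $\varphi_z\le1-2/H$ outside the cap of $z$.

PROOF OF PART 2: Take $\Delta=3\epsilon$, so that $mJ\asymp n_0$. At least half of the cells contain at most $2n/m$ samples. In each such cell $i$, pick a site $z_i$ whose cap contains at most $2n/(mJ)$ samples. Let $h_i$ be the bump at $z_i$.

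From a state $x$ in such a cell, move to $z_i$ with probability $\min(1,h_i(x)/(\gamma\Delta))$. In all other cases move to $x_0$. Process $i$ has these transitions, and Gaussian rewards with variance $\sigma^2$ and mean $(h_i-\gamma\Delta)_+$. Substitution in Bellman's equation shows that its value function is $h_i$. So an algorithm with accuracy $\epsilon$ identifies $i$.

The mean reward of process $i$ is at most $\Delta/H$, and vanishes outside the cap of $z_i$. If $2n<mJ$, all the processes give data with the same law, which is impossible. If $\sigma>0$, apply Fano's inequality with the zero-mean process as reference:

$$\frac{2n}{mJ}\cdot\frac{\Delta^2}{2\sigma^2H^2}\ \ge\ \frac23\ln\frac m2-\ln2\ \ge\ c\ln\frac1\epsilon .$$

Together these two bounds give part 2. □

### 4.2 Fitters that adapt

For a convex class, an affine fitter is enough. The next theorem shows that for other classes, weights which depend on the targets can lower the exponent of $\epsilon$. Let $G_\ell$ be the set of members of $F_s$ which depend on at most $\ell$ coordinates. We are not told which ones.

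**Theorem 4.2** *Let $\sigma=0$ and $2\le2\ell\le d$, and fix $\gamma\ge\frac12$. The sample size needed for accuracy $\epsilon$ whenever $V^*\in G_\ell$ is $\Theta(\epsilon^{-2\ell/s})$, and a stable max-min fitter achieves it. If $\gamma\ge1-\frac1{2d}$, every stable affine fitter needs $\Omega(\epsilon^{-d/s})$ states.*

Ordinary interpolation on $G_\ell$ has exponent $\ell/s$. Dynamic programming doubles it.

PROOF: The class $G_\ell$ is a union of $\binom d\ell$ compact convex sets, and the difference of two members depends on at most $2\ell$ coordinates. For every set of $2\ell$ coordinates, sample a grid of spacing $c\epsilon^{1/s}H^{-1/p}$ in those coordinates. By (4), every difference of norm greater than $\epsilon$ has positive visibility at $\lambda=1-\frac1{2H}$. Apply the fitter lemma with $R_j=\epsilon/2$ and $\tau=0$, and finish as in part 1 above.

Conversely, suppose that $n<c\epsilon^{-2\ell/s}$. Then some cube of side $C\epsilon^{1/s}$ in the first $2\ell$ coordinates contains no sample. Let $f$ be a bump of height $2\epsilon$ in the first $\ell$ coordinates, and let $-g$ be one in the next $\ell$. Support each in the corresponding projection of the cube.

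Then $h=f-g$ is nonnegative and has norm $4\epsilon$, but $h\le2\epsilon\le\gamma\|h\|$ on the sample. The twins for $f$ and $g$ give the same data, so no algorithm is accurate on both.

Finally, let $M$ be a stable affine fitter with accuracy $\epsilon$. Any $f\in G_\ell$ is the value function of some Markov process. For that process, $\hat V=M(f_X+b)$ with $\|b\|\le\gamma\epsilon$, and so $\|M(f_X)-f\|\le2\epsilon$. Since $M$ is affine, the same bound holds on the convex hull of $G_\ell$.

Let $\Delta=9d\epsilon$. If $n<c\epsilon^{-d/s}$, some cube of side $C\Delta^{1/s}$ contains no sample. Let $h$ be the average of $d$ one-variable bumps of height $\Delta$, one on each side of this cube. Then $\|h\|=\Delta$ and $\|h_X\|\le(1-\frac1d)\Delta$. Comparing the fits to $h$ and to 0 gives

$$\Delta\le4\epsilon+\frac{(1-1/d)\Delta}\gamma\le4\epsilon+\Big(1-\frac1{2d}\Big)\Delta .$$

This forces $\Delta\le8d\epsilon$, a contradiction. □

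## 5 Choosing the sample adaptively

An *adaptive* algorithm chooses each of its $n$ states after seeing the earlier menus. It could defeat the examples of section 4 by following transitions to the hidden peak. To prevent this, we will offer it an action for every candidate value function, a device used for linear features in [WAS21].

**Lemma 5.1 (Common menus)** *Let $G$ be a finite set of functions which contains 0, and whose other members have norm greater than $2\epsilon$. Suppose that for each $f\in G$ and each state $x$, there are a distribution $P_{f,x}$ and a number $e_f(x)\in[0,e]$ such that*

$$\gamma P_{f,x}(f-g)\ge(f-g)(x)-e_f(x)\qquad\text{for all }g\in G. \tag{6}$$

*Suppose also that $e_0=0$. Then there are MDPs $D_f$ with value functions $f$, such that $D_f$ differs from $D_0$ only by a bonus in $[0,e_f(x)]$ added to all rewards at $x$.*

*If, moreover, every $x$ has $e_f(x)>0$ for at most a fraction $\kappa$ of the nonzero members of $G$, then an adaptive algorithm with accuracy $\epsilon$ on $G$ at noise level $\sigma$ needs*

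$$n\ge\frac1\kappa\max\Big(\frac13,\ \frac{4\sigma^2}{9e^2}\Big).$$

PROOF: At $x$, offer one option for each $f$. It has distribution $P_{f,x}$ and reward $f(x)-e_f(x)-\gamma P_{f,x}f$. By (6), every option backs $g$ up to at most $g(x)$. The option belonging to $g$ backs it up to $g(x)-e_g(x)$. So some bonus in $[0,e_g(x)]$ makes $g$ satisfy Bellman's equation at $x$. This defines $D_g$.

Now add a single Gaussian of variance $\sigma^2$ to all the rewards of each menu drawn. Let $n_f$ be the expected number of samples with $e_f(x)>0$ when the algorithm runs on $D_0$.

The runs on $D_0$ and $D_f$ can be coupled until the first such sample, so their total variation distance is at most $n_f$. If $\sigma>0$, their divergence is at most $n_fe^2/2\sigma^2$. No output is accurate for both processes, so $n_f\ge\max(\frac13,\frac{4\sigma^2}{9e^2})$. The average of $n_f$ over the nonzero $f$ is at most $\kappa n$. □

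**Theorem 5.1** *Suppose that an adaptive algorithm has accuracy $\epsilon$ on all decision processes with $V^*\in F_s$ and noise level $\sigma$. Let $W=1+\sigma^2H^2/\epsilon^2$.*

1. *For every $s$, it needs $n\ge c(H/\epsilon)^{d/s}W$.*
2. *If $s>2$ and $\epsilon\le cH^{-2s/d}$, it needs $n\ge cH^{(d-1)/2}\epsilon^{-d/s}W$.*
3. *If, in addition, $\sigma=0$ and the algorithm is deterministic, it needs*
$$n\ge cH^{d/2}\epsilon^{-d/s}\min\Big(1,\ \frac{\ln(1/\epsilon)}{\sqrt H}\Big).$$

So, with exact backups and small enough $\epsilon$, the fitter of theorem 4.1 is optimal among all deterministic adaptive algorithms, up to a constant that does not depend on $H$.

PROOF OF PART 1: Take $\Delta=3\epsilon/H$, and let $h_i$ be the bump at the center $z_i$ of cell $i$. Let $G$ consist of 0 and the functions $f_i=\gamma H\Delta+h_i$. These have norm $H\Delta=3\epsilon$.

For $f_i$, move to $z_i$. Let $e_{f_i}$ be $\Delta$ on cell $i$ and zero elsewhere. For the zero function, move to $x_0$. Inequality (6) holds because $\gamma f_i(z_i)=\gamma H\Delta$ and $h_i\le e_{f_i}$. Apply the lemma with $\kappa=1/m$ and $e=\Delta$. □

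PROOF OF PARTS 2 AND 3: Now $p=2$ and $\rho_0^2=2/H$. Take $\Delta=3\epsilon$. Let $L\ge1$ be a Lipschitz constant for all the $\varphi_z$, and put

$$K=8L,\qquad r_0=4(d+4),\qquad u=r_0\lceil2K/\rho_0\rceil\asymp\sqrt H .$$

The condition on $\epsilon$ ensures that $m\ge u^4$. The number of sites is $mJ\le m^{d+1}$.

*The candidates.* Draw $m^{d+3}$ independent lists, each consisting of $u$ independent uniform sites. Call a list *proper* if its sites lie in distinct cells. Let $\beta=\min(\frac14,\frac{\ln m}{2u})$. With positive probability, all of the following hold.

- (a) At least half of the lists are proper. Each list is improper with probability at most $u^2/m$, so this fails with probability at most $2u^2/m$.
- (b) No list has $r_0$ sites in the cells of another. For one ordered pair this fails with probability at most $(u^2/m)^{r_0}\le m^{-r_0/2}$. The total is at most $m^{-2}$.
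- (c) No site occurs more than twice its expected number of times. That expectation is at least $m^2$, so by Chernoff's bound this fails with probability at most $m^{d+1}\exp(-m^2/3)$.
- (d) Every set of at most $\beta mJ$ sites is missed by some proper list. One list is proper and misses a given set with probability at least $(1-\beta-u/m)^u\ge1/(3m)$. So this fails with probability at most $2^{m^{d+1}}\exp(-m^{d+2}/3)$.

Fix such lists. Let $G$ consist of 0 and, for each proper list, the sum of the bumps at its sites. Write $\psi_f$ for the uniform distribution on the sites of $f$.

In checking (6) we measure values in units of $\Delta$. By (b), for $f\ne0$ and $g\ne f$,

$$\psi_f(f-g)\ge1-\eta,\qquad\text{where}\quad\eta=\frac{r_0}u\le\frac{\rho_0}{2K}\le\frac1{16}.$$

*The transitions.* Let $e_f$ be $2/H$ on the caps of $f$ and zero elsewhere. If $f(x)=0$, move to $x_0$. Then (6) holds because $g\ge0$.

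Otherwise $x$ shares its cell with a site $z$ of $f$. Define

$$\rho=\max(|x-z|,\rho_0),\qquad\theta=\min(1,K\rho),\qquad P_{f,x}=(1-\theta)\delta_z+\theta\psi_f,$$

where $\delta_z$ is the point mass at $z$. Take any $g\ne f$. There are two cases.

Suppose first that $\theta=1$, or that $g$ vanishes on this cell. Then

$$\gamma P_{f,x}(f-g)\ge\gamma(1-\theta\eta)\ge1-\frac1H-K\rho\eta\ge1-\rho^2 .$$

On the other hand, $(f-g)(x)\le1-|x-z|^2\le1-\rho^2+e_f(x)$. So (6) holds.

Suppose instead that $\theta=K\rho$ and that $g$ has a site $z'$ in this cell. Let $D=(f-g)(z)=|z-z'|^2\le\frac1{16}$. Then

$$P_{f,x}(f-g)\ge D+\theta(1-\eta-D)\ge D+\tfrac34\theta .$$

Since $\gamma\ge\frac12$ and $D/H\le\rho_0^2\le L\rho$, we get

$$\gamma P_{f,x}(f-g)\ge D-\frac DH+3L\rho\ge D+2L\rho\ge(f-g)(x).$$

The last step uses the Lipschitz bound. So (6) holds here too.

*The bounds.* By (a) and (c), the lemma applies with $\kappa=4u/(mJ)$ and $e=2\Delta/H$. This gives part 2.

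For part 3, run a deterministic algorithm on $D_0$, and suppose that $n\le\beta mJ$. By (d), some nonzero $f$ has no sample in any of its caps. The algorithm then behaves identically on $D_f$, and so errs on one of the two processes. Therefore $n>\beta mJ$. Since $\ln m\asymp\ln(1/\epsilon)$, this is the stated bound. □

Our last result concerns sparse grids. A function with $s$ bounded mixed derivatives in each variable can be interpolated from $\epsilon^{-1/s}$ values, up to logarithmic factors [BG04]. This is a common reason for using sparse grids in dynamic programming. Such classes contain the *additive* functions $\sum_if_i(x_i)$, and for these the saving disappears.

**Theorem 5.2** *Let $\sigma=0$, and fix $\gamma\ge1-\frac1{2d}$. An adaptive algorithm with accuracy $\epsilon$ on all MDPs with additive $V^*\in F_s$ needs $\Omega(\epsilon^{-d/s})$ states. By theorem 4.1, this many suffice for all of $F_s$.*

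PROOF: Take $\Delta=3\epsilon$, and cut each axis into $m\asymp\epsilon^{-1/s}$ intervals. This divides the torus into $m^d$ boxes. Let $r_0=4(d+2)$ and $u=2dr_0$. For small $\epsilon$, we have $m\ge u^4$.

A random candidate $f$ picks $u$ distinct intervals on each axis, uniformly and independently. It is the sum of one-variable bumps of height $\Delta/d$ centered in these intervals. It *owns* the $u^d$ boxes all of whose sides it picked.

Draw $m^{d+1}$ candidates. The probability that some two share $r_0$ intervals on some axis is at most

$$d\,m^{2d+2}(u^2/m)^{r_0}\le d/m^2.$$

The expected number of owners of a box is at least $m$. By Chernoff's bound, with high probability no box is owned by more than a fraction $2(u/m)^d$ of the candidates. Fix candidates with both properties, and add the zero function.

For the zero function, move to $x_0$. For any other $f$, move to the center of a uniformly chosen box owned by $f$. Then for all $g\ne f$,

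$$\gamma P_{f,x}(f-g)\ge\Big(1-\frac1{2d}\Big)^2\Delta\ge\Big(1-\frac1d\Big)\Delta .$$

Outside its own boxes, $f\le(1-\frac1d)\Delta$. So (6) holds with $e_f=\Delta$ on those boxes and zero elsewhere. Apply the lemma with $\kappa=2(u/m)^d$. □

## 6 Conclusions and further research

We have shown that a fixed sample supports accurate dynamic programming when it sees the peaks of the differences between candidate value functions. Up to a factor of two in the horizon, and the repetitions of theorem 3.1 when there is noise, this condition is also necessary. When it holds, value iteration with a stable fitter is all that we need. So the weaknesses of averagers come from their fixed, nonnegative weights, and stability does not require those.

The results have limits. They take the worst case over the dynamics, so an algorithm which knows more about the transitions may do better. They count samples and ignore computation: each weight vector solves a convex program, but corollary 3.1 may need exponentially many of them. With noise, the factor $\ln N$ in theorem 3.1 can be large for a class that is far from convex.

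Two questions about adaptive sampling remain open. For $s>2$, our bounds for randomized algorithms differ by a factor of $\sqrt H$, and by a further logarithm when there is noise. Also, the processes of section 5 have many actions. A bounded number of actions is known to help with linear features [WAJ+21], and we do not know whether it lets an adaptive algorithm avoid the factor $H^{d/2}$.
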